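# Sharp contraction factor and logarithmic dependence on the proportioning parameter in minimizing quadratic functions subject to bound constraints

Claude

*Autonomous unpublished manuscript*

**Abstract**

We improve the rate of convergence proved by Dostál, Domorádová, and Sadowská for the MPRGP algorithm with a fixed expansion steplength $\alpha$. Let the spectrum of the Hessian lie in $[\mu,L]$, where $\mu>0$ and $\kappa=L/\mu\ge4$. For every $\alpha\in(0,2/L]$ and every proportioning parameter $\Gamma>0$, we find the best dimension-free factor by which one step reduces the error in the cost function. For $\alpha<2/L$ we then prove a multistep estimate in which the number of iterations grows like $|\log\Gamma|$ instead of $\max\{\Gamma^2,\Gamma^{-2}\}$. For $\alpha=2/(L+\mu)$ and $\Gamma^2=2/(\kappa+1)$, it gives $O(\kappa\log\kappa)$ iterations per digit of accuracy. At this steplength the earlier bound is at least of order $\kappa^2$ for every $\Gamma$.

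For $\kappa\ge8$, examples show that the logarithmic growth is unavoidable as $\Gamma\to0$, and also as $\Gamma\to\infty$ if $1/L<\alpha<2/L$. They also show that, with $\Gamma$ fixed, the steplength $2/(L+\mu)$ can require $\Omega(\kappa^{3/2})$ iterations per digit at high accuracy.

**AMS classification:** Primary 65K05; Secondary 90C20

**Key words and phrases:** quadratic programming, bound constraints, proportioning, superrelaxation, worst-case rate of convergence.

## 1 Introduction

Consider the problem

$$\min_{x\in\Omega}f(x),\qquad f(x)=\tfrac12x^TAx-x^Tb,\qquad \Omega=\{x\in\mathbb R^n:x\ge\ell\},\tag{1.1}$$

where $A$ is symmetric with spectrum in $[\mu,L]$, $\mu>0$. Put $\kappa=L/\mu$. Iteration bounds that depend on $\kappa$ but not on $n$ underlie the scalability theory of domain decomposition solvers for variational inequalities [5].

The MPRGP (modified proportioning with reduced gradient projections) algorithm of Dostál and Schöberl [7] admits such a bound. It minimizes in a face by conjugate gradients, following Polyak [12], and adds constraints by a projected step of fixed length $\alpha$. It releases constraints according to a proportioning test [3, 8] with a parameter $\Gamma$.

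The analysis in [7] requires $\alpha\le1/L$. Using a result of Dostál [4], it was extended to $\alpha\le2/L$ by Dostál, Domorádová, and Sadowská [6]. Write $a=\alpha L$ and $\widehat\Gamma=\max\{\Gamma,\Gamma^{-1}\}$. Theorem 5.1 of [6] states, for $L=\|A\|$ and $\mu=\lambda_{\min}(A)$, that each step multiplies the error in $f$ by at most

$$\eta_{\rm old}=1-\frac{\min\{a,2-a\}}{2\max\{a,1\}\,(1+\widehat\Gamma^2)\,\kappa}.\tag{1.2}$$

This is still the estimate quoted in recent work [9, Theorem 2.1], and we know of no better published one. A related estimate for separable convex constraints is due to Kučera [11].

The factor (1.2) is smallest for $a=\Gamma=1$, where it equals $1-1/(4\kappa)$. Experiments favour values of $a$ close to 2 [6, 10], and the classical steplength $2/(L+\mu)$ is suggested in [6] as an explanation. At that steplength, however, $\eta_{\rm old}\ge1-1/(4\kappa^2)$ for every $\Gamma$.

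We prove the following results for the algorithm analysed in [6], assuming $\kappa\ge4$.

1. The best possible replacement of (1.2) has a closed form for all $\alpha\in(0,2/L]$ and $\Gamma>0$ (Theorem 5.1). Its minimum, about $1-0.686/\kappa$ for large $\kappa$, is attained at a steplength longer than $1/L$. At $\alpha=2/L$, where (1.2) equals one, there is a rate depending on $n$ (Corollary 5.2), but no dimension-free rate.

2. For $\alpha<2/L$, the number of iterations depends only logarithmically on $\widehat\Gamma$ (Theorem 6.3). With $\Gamma^2=2-a$, MPRGP matches the worst-case complexity of the projected gradient method with the same steplength, up to a factor $O(\log(4/(2-a)))$. At $\alpha=2/(L+\mu)$ this replaces $\kappa^2$ by $\kappa\log\kappa$, which no one-step estimate can do.

3. For $\kappa\ge8$, the logarithm is necessary as $\Gamma\to0$, and also as $\Gamma\to\infty$ when $1<a<2$. For fixed $\Gamma$, the steplength $2/(L+\mu)$ can require $\Omega(\kappa^{3/2})$ iterations per digit at high accuracy (Theorems 7.1 and 7.2).

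Some ingredients are known. The exact rate of the projected gradient method, called $\rho$ below, is due to Taylor, Hendrickx, and Glineur [14]. The number $\omega_*^2$ below is the exact rate of line search along a direction that makes a bounded angle with the gradient; see de Klerk, Glineur, and Taylor [2], and Uschmajew and Vandereycken [15] for the corresponding fixed step. The reduction to two dimensions in Lemma 4.1 is in the spirit of Bauer and Householder [1]. Theorem 7.2 uses the chain idea of the classical lower complexity bounds [13]. We prove what we need of these facts.

Sections 2 and 3 fix the notation and the algorithm, and Section 4 contains three lemmas. Sections 5 and 6 give the one-step and multistep estimates. Section 7 gives the lower bounds.

## 2 Notations and preliminaries

Let $\widehat x$ be the solution of (1.1) and let $g=g(x)=Ax-b$. For $x\in\Omega$, the indices in $\mathcal A(x)=\{i:x_i=\ell_i\}$ are *active* and the others are *free*. The *free gradient* $\varphi$ and the *chopped gradient* $\beta$ are given by

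$$\varphi_i=g_i,\ \ \beta_i=0\quad(i\text{ free}),\qquad\varphi_i=0,\ \ \beta_i=\min\{g_i,0\}\quad(i\text{ active}).$$

Both vanish if and only if $x=\widehat x$. The *reduced free gradient* has the entries

$$\widetilde\varphi_i=\min\{(x_i-\ell_i)/\alpha,\ \varphi_i\}.$$

Thus $x-\alpha\widetilde\varphi$ is the projection of $x-\alpha\varphi$ onto $\Omega$. We have $\|\widetilde\varphi\|^2\le\widetilde\varphi^T\varphi\le\|\varphi\|^2$, and $\widetilde\varphi^T\varphi=0$ only if $\varphi=0$.

Throughout the paper we assume

$$0<\alpha\le2/L,\qquad2\alpha\mu\le1.\tag{2.1}$$

The second condition is automatic if $\kappa\ge4$. It excludes no problem, because $\mu$ may be any positive lower bound on the spectrum. We put

$$\rho=\max\{1-\alpha\mu,\ \alpha L-1\}^2.$$

## 3 Algorithm with proportioning and gradient projections

A point $x\in\Omega$ is *strictly proportional* if

$$\|\beta(x)\|^2\le\Gamma^2\,\widetilde\varphi(x)^T\varphi(x).\tag{3.1}$$

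For a direction $d$, the exact line search steplength is $\alpha_{cg}(d)=d^Tg/d^TAd$.

**Algorithm 3.1 (MPRGP [6]).** Choose $x^0\in\Omega$. Given $x^k$, proceed as follows.

(i) If $x^k=\widehat x$, put $x^{k+1}=x^k$.

(ii) If $x^k\ne\widehat x$ satisfies (3.1), take the *conjugate gradient step* $x^{k+1}=x^k-\alpha_{cg}(p^k)p^k$ when it is feasible. When it is not, take the *expansion step* $x^{k+1}=x^k-\alpha\widetilde\varphi(x^k)$.

(iii) If $x^k$ violates (3.1), take the *proportioning step* $x^{k+1}=x^k-\alpha_{cg}(\beta(x^k))\beta(x^k)$.

The directions $p^k$ are those of the conjugate gradient method in the current face. They restart with $p^k=\varphi(x^k)$ at $k=0$ and after every expansion or proportioning step. If a conjugate gradient step ends exactly on a new bound, we restart as well. This convention ensures that such steps never release an index, as is assumed in [6].

We call conjugate gradient and expansion steps *face steps*. A conjugate gradient step minimizes $f$ along the span of the directions generated since the last restart. This span contains $\varphi(x^k)$, so the step satisfies

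$$f(x^{k+1})\le f(x^k-t\varphi(x^k))\quad\text{for all }t.\tag{3.2}$$

Write $E_k=f(x^k)-f(\widehat x)$ and $\delta_k=E_k-E_{k+1}$. The optimality conditions give $\|x^k-\widehat x\|_A^2\le2E_k$, so estimates of $E_k$ also bound the error in the energy norm.

For given $\mu,L,\alpha,\Gamma$, define

$$W_k=\sup\frac{E_k}{E_0},\qquad N(\varepsilon)=\inf\{k:W_k\le\varepsilon\}.$$

The supremum is over all dimensions, all problems (1.1) with spectrum in $[\mu,L]$, and all feasible $x^0\ne\widehat x$. It does not change if $\mu$ and $L$ are required to be eigenvalues, since we may append two uncoupled variables that are already optimal.

## 4 Auxiliary results

For $\gamma\ge0$ and $0<t\le2/L$, put $h=t/(1+\gamma^2)$, $s=\gamma/\sqrt{1+\gamma^2}$, and

$$\omega(t,\gamma)=\frac{h(L-\mu)}2+\sqrt{\Big(1-\frac{h(L+\mu)}2\Big)^2+h^2\gamma^2\mu L},\tag{4.1}$$

$$t_*(\gamma)=\frac2{(1+s)L+(1-s)\mu},\qquad\omega_*(\gamma)=\frac{(1+s)L-(1-s)\mu}{(1+s)L+(1-s)\mu}.\tag{4.2}$$

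Note that $\omega(\alpha,0)^2=\rho$, that $t_*<2/L$, and that $\omega_*$ is increasing.

Call a triple $(H,u,v)$ of any dimension *$\gamma$-admissible* if $H$ is symmetric with spectrum in $[\mu,L]$, $u\ne0$, $u^Tv=0$, and $\|v\|\le\gamma\|u\|$. Call it *planar* if moreover $H=\Lambda:=\operatorname{diag}(\mu,L)$ and $\|v\|=\gamma\|u\|$. Define

$$R_t(H,u,v)=\frac{2t\|u\|^2-t^2u^THu}{(u+v)^TH^{-1}(u+v)}.$$

**Lemma 4.1.** *Let $\gamma\ge0$ and $0<t\le2/L$.*

*(i) The minimum of $R_t$ over the $\gamma$-admissible triples is $1-\omega(t,\gamma)^2$, and a planar triple attains it. In particular,*

$$1-\omega(t,\gamma)^2\ge\frac{t\mu(2-tL)}{1+\gamma^2}.\tag{4.3}$$

*(ii) We have $\omega(t,\gamma)\ge\omega(t_*(\gamma),\gamma)=\omega_*(\gamma)$. Some planar triple satisfies $\max_tR_t=R_{t_*}=1-\omega_*(\gamma)^2$.*

Proof: Let $\|u\|=1$, $r=u+v$, and $\theta=\arctan\gamma$. Choose symmetric matrices $C$ and $S$, both functions of $H$, with $C^2+S^2=I$ and $H=\mu C^2+LS^2$. Convexity of $\lambda\mapsto1/\lambda$ gives $H^{-1}\preceq C^2/\mu+S^2/L$.

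The vectors $\bar u=(\|Cu\|,\|Su\|)^T$ and $\bar r=(\|Cr\|,\|Sr\|)^T$ satisfy

$$\|\bar u\|=1,\qquad\|\bar r\|\le1/\cos\theta,\qquad\bar u^T\bar r\ge u^Tr=1.$$

Hence their polar angles $\psi,\chi\in[0,\pi/2]$ differ by at most $\theta$. Put $\psi'=\max\{\psi,\theta\}$ and

$$u'=(\cos\psi',\sin\psi')^T,\qquad r'=\frac{(\cos(\psi'-\theta),\ \sin(\psi'-\theta))^T}{\cos\theta}.$$

Since $\psi\le\psi'\le\pi/2$ and $0\le\psi'-\theta\le\chi$,

$$u^THu=\bar u^T\Lambda\bar u\le u'^T\Lambda u',\qquad r^TH^{-1}r\le\bar r^T\Lambda^{-1}\bar r\le r'^T\Lambda^{-1}r'.$$

The numerator of $R_t$ is nonnegative on every admissible triple, so $R_t(H,u,v)\ge R_t(\Lambda,u',r'-u')$.

Now let $r'\in\mathbb R^2\setminus\{0\}$ be arbitrary, and obtain $u'$ by rotating $r'$ through $\theta$ and multiplying by $\cos\theta$. The triple $(\Lambda,u',r'-u')$ is planar. With $y=\Lambda^{-1/2}r'$,

$$R_t=1-\frac{\|y-t\Lambda^{1/2}u'\|^2}{\|y\|^2}=1-\frac{\|By\|^2}{\|y\|^2},\qquad B=\begin{pmatrix}1-h\mu&h\gamma\sqrt{\mu L}\\-h\gamma\sqrt{\mu L}&1-hL\end{pmatrix}.$$

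In complex notation $B$ is a map $z\mapsto b_1\bar z+b_2z$, where $|b_1|$ and $|b_2|$ are the two terms of (4.1). Its norm is $|b_1|+|b_2|=\omega(t,\gamma)$. This determines the minimum. Inequality (4.3) follows because, for $\|u\|=1$, the numerator of $R_t$ is at least $t(2-tL)$ and the denominator is at most $(1+\gamma^2)/\mu$.

For (ii), substitution of $t=t_*$ shows that the square root in (4.1) equals $s$, and hence $\omega(t_*,\gamma)=\omega_*(\gamma)$. The choice $\psi'=\pi/4+\theta/2$ gives

$$u'^T\Lambda u'=\frac1{t_*},\qquad r'^T\Lambda^{-1}r'=\frac1{t_*(1-s^2)\mu L}.$$

For this triple $R_t$ is largest at $t=t_*$, where it equals $t_*^2(1-s^2)\mu L=1-\omega_*^2$. By (i), $\omega(t,\gamma)\ge\omega_*(\gamma)$ for every $t$. $\square$

The next lemma represents the effect of the projection by one additional coordinate.

**Lemma 4.2.** *For $x\in\Omega$ put $\sigma=\widetilde\varphi^T(\varphi-\widetilde\varphi)\ge0$ and*

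$$H=\operatorname{diag}(A,\mu),\qquad u=(\widetilde\varphi,\sqrt\sigma),\qquad v=(\beta,0).$$

*Then $u^Tv=0$ and $\|u\|^2=\widetilde\varphi^T\varphi$. For all $t$ and all $y\in\Omega$,*

$$2\big(f(x)-f(x-t\widetilde\varphi)\big)\ge2t\|u\|^2-t^2u^THu,\tag{4.4}$$

$$2\big(f(x)-f(y)\big)\le(\varphi+\beta)^TA^{-1}(\varphi+\beta),\tag{4.5}$$

$$2\big(f(x)-f(y)\big)\le(u+v)^TH^{-1}(u+v).\tag{4.6}$$

*If $\mathcal A(y)\supseteq\mathcal A(x)$, then (4.5) and (4.6) also hold with $\beta$ and $v$ replaced by zero.*

Proof: The two identities are immediate. The left side of (4.4) equals $2t\widetilde\varphi^T\varphi-t^2\widetilde\varphi^TA\widetilde\varphi$, which proves (4.4).

Let $e=x-y$, so that $e\le x-\ell$ and $f(x)-f(y)=g^Te-\frac12e^TAe$. The vector $g-\varphi-\beta$ is nonnegative and supported on $\mathcal A(x)$. The vector $\varphi-\widetilde\varphi$ is nonnegative and supported where $x_i-\ell_i=\alpha\widetilde\varphi_i$. Therefore

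$$g^Te\le(\varphi+\beta)^Te\le(\widetilde\varphi+\beta)^Te+\alpha\sigma.$$

Now use $2r^Te-e^TAe\le r^TA^{-1}r$ together with $2\alpha\sigma\le\sigma/\mu$, which follows from (2.1). For the last assertion, observe that $\beta^Te=0$. $\square$

For the lower bounds we use the *forced iteration*. This is Algorithm 3.1 with the expansion step always chosen in (ii). By (4.4), it never increases $f$.

**Lemma 4.3.** *Any $k$ steps of the forced iteration satisfy $E_k/E_0\le W_k$. In particular,*

$$W_k\ge\rho^k.\tag{4.7}$$

Proof: We may assume $E_k>0$. Add variables $z_1,\dots,z_k$ with the cost $\frac\mu2\|z\|^2$, the starting values $z_i=\epsilon>0$, and the bounds

$$z_i\ge\epsilon(1-\alpha\mu)^{i-1}(1-\alpha\mu/4).$$

After $i-1$ expansion steps, $z_1,\dots,z_{i-1}$ are active with positive gradient. The other new variables are free and equal to $\epsilon(1-\alpha\mu)^{i-1}$. Thus the new variables contribute nothing to $\beta$, and they contribute a nonnegative term $O(\epsilon^2)$ to $\widetilde\varphi^T\varphi$. For small $\epsilon$, none of the first $k$ tests (3.1) changes its outcome.

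Until a conjugate gradient step is accepted, each trial step has the direction $\varphi$ and a steplength at least $1/L\ge\alpha/2$. The $i$-th trial multiplies $z_i$ by at most $1-\alpha\mu/2$, so it is rejected. Hence Algorithm 3.1 on the enlarged problem reproduces the forced iteration in the original variables. Letting $\epsilon\to0$ proves the first claim.

For (4.7), choose $\lambda_*\in\{\mu,L\}$ with $(1-\alpha\lambda_*)^2=\rho$, and take $n=1$, $f(x)=\lambda_*x^2/2$, $\ell=-2$, $x^0=1$. $\square$

## 5 Rate of convergence

**Theorem 5.1.** *Assume (2.1), let $\Gamma>0$, and put*

$$\eta_F=\omega(\alpha,\Gamma)^2,\qquad\eta_P=\omega_*(\Gamma^{-1})^2,\qquad\eta=\max\{\eta_F,\eta_P\}.$$

*Every face step of Algorithm 3.1 satisfies $E_{k+1}\le\eta_FE_k$, and every proportioning step satisfies $E_{k+1}\le\eta_PE_k$. Consequently,*

$$E_{k+1}\le\eta E_k,\qquad\|x^k-\widehat x\|_A^2\le2\eta^kE_0.$$

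*The one-step factor is the best possible, that is, $W_1=\eta$. Moreover,*

$$1-\eta_F\ge\frac{a(2-a)}{\kappa(1+\Gamma^2)},\qquad1-\eta_P\ge\frac1{\kappa(1+\Gamma^{-2})}.\tag{5.1}$$

Proof: Let $x^k\ne\widehat x$ and use the notation of Lemma 4.2 at $x=x^k$.

For an expansion step, $(H,u,v)$ is $\Gamma$-admissible by (3.1). By (4.4), (4.6), and Lemma 4.1,

$$\delta_k/E_k\ge R_\alpha(H,u,v)\ge1-\eta_F.$$

For a conjugate gradient step, $(A,\varphi,\beta)$ is $\Gamma$-admissible. By (3.2) and (4.5),

$$\delta_k/E_k\ge R_{t_*(\Gamma)}(A,\varphi,\beta)\ge1-\omega_*(\Gamma)^2\ge1-\eta_F.\tag{5.2}$$

For a proportioning step, $(H,v,u)$ is $\Gamma^{-1}$-admissible, and $2\delta_k=\max_t(2t\|v\|^2-t^2v^THv)$. Hence (4.6) gives

$$\delta_k/E_k\ge R_{t_*(1/\Gamma)}(H,v,u)\ge1-\eta_P.$$

The estimates (5.1) follow from (4.3) with $t=\alpha$ and $t=1/L$, and from Lemma 4.1(ii).

It remains to prove $W_1\ge\eta$. If a planar triple minimizes $R_t$ for some $t<2/L$, comparison with $(\Lambda,u,-v)$ shows that $u^T\Lambda^{-1}v\ge0$. For $\gamma>0$ it follows that

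$$u^T\Lambda^{-1}(u+v)>0,\qquad v^T\Lambda^{-1}(u+v)>0.\tag{5.3}$$

Let $a<2$ and take a planar minimizer of $R_\alpha$ with $\gamma=\Gamma$. Use orthonormal coordinates in which $u=(\|u\|,0)^T$ and $v=(0,-\|v\|)^T$, and let $A$ represent $\Lambda$ in them. Put $x^0=0$, $b=-(u+v)$, and $\ell=(-K,0)^T$ with $K$ large. Then $\widetilde\varphi=\varphi=u$, $\beta=v$, and (3.1) holds.

By (5.3), the unconstrained minimizer $-A^{-1}(u+v)$ is feasible. So (4.5) is an equality for $y=\widehat x$, and the forced expansion step gives $E_1/E_0=1-R_\alpha=\eta_F$. Lemma 4.3 yields $W_1\ge\eta_F$. For $a=2$ we have $W_1\ge\rho=1\ge\eta_F$ by (4.7) and (5.1).

Finally, take the triple of Lemma 4.1(ii) with $0<\gamma<\Gamma^{-1}$, and repeat the construction with $u$ and $v$ interchanged. Now (3.1) fails, and the proportioning step gives $E_1/E_0=\omega_*(\gamma)^2$. Letting $\gamma\to\Gamma^{-1}$ gives $W_1\ge\eta_P$. $\square$

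To compare with (1.2), take $L=\|A\|$ and $\mu=\lambda_{\min}(A)$. If (2.1) holds, then (5.1) gives

$$1-\eta\ge2\max\{a,1\}\max\{a,2-a\}\,(1-\eta_{\rm old})\ge2(1-\eta_{\rm old}).$$

Otherwise we take $\mu=1/(2\alpha)\ge\lambda_{\min}(A)/(2a)$, and (5.1) still gives $\eta\le\eta_{\rm old}$.

For $\Gamma=1$ we have $\eta=\eta_F$, and expansion of (4.1) gives $\kappa(1-\eta)\to2a(2-a)/(4-a)$ as $\kappa\to\infty$.

*Table 1: Limits as $\kappa\to\infty$ for $\Gamma=1$*

| $a$ | 0.5 | 1.0 | 1.2 | 1.6 | 1.9 |
|---|---|---|---|---|---|
| $\kappa(1-\eta_{\rm old})$ | 0.125 | 0.250 | 0.167 | 0.063 | 0.013 |
| $\kappa(1-\eta)$ | 0.429 | 0.667 | 0.686 | 0.533 | 0.181 |

By Lemma 4.1(ii), $\eta\ge\omega_*(\widehat\Gamma)^2$. For $\kappa\ge4$ the smallest factor is therefore

$$\left(\frac{(3+2\sqrt2)\kappa-1}{(3+2\sqrt2)\kappa+1}\right)^2.$$

It is attained for $\Gamma=1$ and $\alpha=t_*(1)>1/L$. For large $\kappa$ this steplength is about $1.17/L$.

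At $\alpha=2/L$, inequality (4.7) gives $W_k=1$ for every $k$. Any rate at this endpoint must therefore involve more than $\kappa$ and $\Gamma$. The dimension is enough.

**Corollary 5.2.** *Assume (2.1) and $t_*(\Gamma)\le\alpha\le2/L$. Then*

$$E_k\le\omega_*(\widehat\Gamma)^{2\lfloor k/(n+2)\rfloor}E_0.$$

Proof: No step increases $f$. It suffices to find, among any $n+2$ consecutive steps from nonoptimal points, one with a factor at most $\omega_*(\widehat\Gamma)^2$. Proportioning steps qualify, and so do conjugate gradient steps by (5.2).

Suppose all $n+2$ steps are expansions. In the last $n+1$ of them the rejected trial direction is $\varphi$, and at least one of these leaves the active set unchanged. In that step $x-\alpha\varphi$ is feasible while $x-\alpha_{cg}(\varphi)\varphi$ is not. Hence $t_*(\Gamma)\le\alpha<\alpha_{cg}(\varphi)$ and $f(x-\alpha\varphi)\le f(x-t_*(\Gamma)\varphi)$. So (5.2) holds for this step too. $\square$

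## 6 Rate of convergence over runs of steps

For small $\Gamma$, a single proportioning step may achieve very little. For large $\Gamma$ the same is true of a face step. However, a long run of steps of either kind must achieve exponentially more than its last step. In the two lemmas we number the iterates of a run as $x^1,\dots,x^{m+1}$.

**Lemma 6.1.** *Any $m$ consecutive proportioning steps satisfy $\delta_1\ge4^{m-2}\delta_m$.*

Proof: We may assume $m\ge2$. Put $d_i=x^{i+1}-x^i\ge0$ and $g^i=g(x^i)$. Exact line search gives

$$d_i^TAd_i=-d_i^Tg^i=2\delta_i.$$

No coordinate decreases during the run. An index in the support of $d_i$ is therefore active at each of $x^1,\dots,x^i$. It was not released at any step $j<i$, so its gradient was nonnegative there. Thus

$$d_i^Tg^j\ge0\qquad(j<i).$$

Let $0=w_0\le w_1\le\dots\le w_m$. Since $Ad_j=g^{j+1}-g^j$, summation by parts yields

$$\sum_{j<i}w_jd_i^TAd_j=w_{i-1}d_i^Tg^i-\sum_{j<i}(w_j-w_{j-1})d_i^Tg^j\le-2w_{i-1}\delta_i.$$

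It follows that

$$0\le\frac12\Big\|\sum_{i=1}^mw_id_i\Big\|_A^2\le\sum_{i=1}^mw_i(w_i-2w_{i-1})\delta_i.$$

Choose $w_i=2^{i-1}$ for $1\le i<m$ and $w_m=2^{m-2}$. The right side becomes $\delta_1-4^{m-2}\delta_m$. $\square$

**Lemma 6.2.** *Any $m$ consecutive face steps satisfy $\delta_1+\dots+\delta_m\ge\rho^{1-m}\delta_m$.*

Proof: Put $\Delta_j=f(x^j)-f(x^{m+1})$. Face steps release no index, so the last assertion of Lemma 4.2 applies with $x=x^j$ and $y=x^{m+1}$. Combine it with (4.4) for an expansion step, or with (3.2) for a conjugate gradient step, taking $t=\alpha$. Lemma 4.1 with $\gamma=0$ gives $\delta_j\ge(1-\rho)\Delta_j$. Hence $\Delta_{j+1}\le\rho\Delta_j$, and $\delta_m=\Delta_m\le\rho^{m-1}\Delta_1$. $\square$

**Theorem 6.3.** *Let $\kappa\ge4$, $0<\alpha<2/L$, and $\Gamma>0$. Put*

$$M_P=5+\log_4(1+\Gamma^{-2}),\qquad M_F=3+\frac1{\ln(1/\rho)}\ln\frac{5(1+\Gamma^2)}{a(2-a)}.$$

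*Then the iterates of Algorithm 3.1 satisfy, for all $k\ge0$,*

$$E_k\le\min\left\{\eta_F^{\,k/M_P-1},\ \eta_P^{\,k/M_F-1}\right\}E_0.\tag{6.1}$$

Proof: We may assume $E_k>0$. For the first bound, call the proportioning steps *weak* and the face steps *strong*, and put

$$\zeta=4,\qquad q=\frac1{\kappa(1+\Gamma^{-2})},\qquad\lambda=-\ln\eta_F,\qquad M=M_P.$$

For the second bound, exchange the two names and put

$$\zeta=\frac1\rho,\qquad q=\frac{a(2-a)}{\kappa(1+\Gamma^2)},\qquad\lambda=-\ln\eta_P,\qquad M=M_F.$$

In either case a strong step divides the error by at least $e^\lambda$. By (5.1), the decrease in a weak step is at least $q$ times the error after it. By Lemma 6.1 or 6.2, a run of $m\ge1$ weak steps therefore divides the error by at least $1+q\zeta^{m-2}$.

Both $\eta_F$ and $\eta_P$ are at least $\omega_*(0)^2$. Together with the definition of $M$, this gives

$$\lambda\le2\ln\frac{\kappa+1}{\kappa-1}\le\frac5\kappa\le\frac54,\qquad\zeta^{M-3}\ge\frac5{\kappa q}\ge5.$$

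In particular $M\ln\zeta\ge\ln5>5/4$, so the number $\nu=\lambda/(M\ln\zeta)$ satisfies

$$0<\nu\le\min\{1,\lambda\}\le\min\{1,q\zeta^{M-3}\}.$$

If $y=m+1-M>0$, convexity of the exponential function gives

$$e^{\lambda y/M}=\zeta^{\nu y}\le1-\nu+\nu\zeta^y\le1+q\zeta^{m-2}.$$

So every run of $m\ge0$ weak steps divides the error by at least $\exp\big(\lambda((m+1)/M-1)\big)$. For $m+1\le M$ this is trivial.

Suppose $j$ of the first $k$ steps are strong. The remaining steps form $j+1$ possibly empty runs, whose lengths satisfy $\sum_i(m_i+1)=k+1$. Therefore

$$\ln\frac{E_0}{E_k}\ge\lambda j+\lambda\Big(\frac{k+1}M-j-1\Big)\ge\lambda\Big(\frac kM-1\Big).\qquad\square$$

By (5.1), $\eta_F$ is bounded away from one uniformly for $\Gamma\le1$, and so is $\eta_P$ for $\Gamma\ge1$. Thus $N(\varepsilon)=O(1+|\log\Gamma|)$ for fixed $\kappa$, $a$, and $\varepsilon$. This makes it affordable to pair a long step with a small $\Gamma$.

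**Corollary 6.4.** *Let $\kappa\ge4$, $0<a<2$, $\Gamma^2=2-a$, and $0<\varepsilon\le1/2$. Then*

$$\frac{\ln(1/\varepsilon)}{2(1-\rho)}\le N(\varepsilon)\le\left\lceil\Big(5+\log_4\frac{3-a}{2-a}\Big)\Big(1+\frac{6\ln(1/\varepsilon)}{1-\rho}\Big)\right\rceil.$$

*The lower bound holds for every $\Gamma$. In particular, $\alpha=2/(L+\mu)$ and $\Gamma^2=2/(\kappa+1)$ give*

$$N(\varepsilon)=O\big(\kappa\log\kappa\,\log(1/\varepsilon)\big).$$

Proof: Since $\rho\ge\omega_*(0)^2\ge9/25$, we have $\ln(1/\rho)\le2(1-\rho)$. The lower bound follows from (4.7).

Take a $\Gamma$-admissible minimizer of $R_\alpha$ with $\|u\|=1$, and let $D\ge\alpha(2-a)$ be the numerator of $R_\alpha$. Lemma 4.1 with $\gamma=0$ and the inequality $1-\rho\le2\alpha\mu$ give

$$u^TH^{-1}u\le\frac D{1-\rho},\qquad v^TH^{-1}v\le\frac{2-a}\mu\le\frac{2D}{1-\rho}.$$

By the triangle inequality, $1-\eta_F\ge(1-\rho)/(1+\sqrt2)^2\ge(1-\rho)/6$. Now use the first bound in (6.1). For $\alpha=2/(L+\mu)$ we have $2-a=2/(\kappa+1)$ and $1-\rho=4\kappa/(\kappa+1)^2$. $\square$

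The last estimate is out of reach of a one-step analysis. In Lemma 4.1, take $u$ and $v$ to be eigenvectors belonging to $L$ and $\mu$, respectively. This gives $1-\eta_P\le\Gamma^2/\kappa$ and $1-\eta_F\le a(2-a)/(\kappa\Gamma^2)$. At $\alpha=2/(L+\mu)$ it follows that $1-W_1\le2\kappa^{-3/2}$ for every $\Gamma$.

## 7 Lower bounds

Both examples concern the forced iteration, which suffices by Lemma 4.3. They use the following observation.

**(M)** Suppose a group of free variables is not coupled to the other free variables. Let its Hessian block $A'$ have nonpositive off-diagonal entries and diagonal entries at most $L/2$, and let its partial derivatives be nonpositive. Then the step $x-\alpha\varphi$ decreases none of these variables and keeps their derivatives nonpositive. Indeed, it multiplies the vector of derivatives by the entrywise nonnegative matrix $I-\alpha A'$.

**Theorem 7.1.** *Let $\kappa\ge8$, $0<a<2$, and $c=\frac12-\frac3{2\kappa}$. If the integers $J,m\ge1$ satisfy*

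$$\Gamma\le\frac{c^m(\alpha\mu)^{3/2}(1-\frac32\alpha\mu)^J}{\sqrt{6J}},\tag{7.1}$$

*then $W_{J(m+1)}\ge\frac23\rho^J$. Consequently, for $0<\varepsilon\le1/2$,*

$$\frac{\ln(3\varepsilon/2)/\ln\rho-1}{\log_2(1/c)}\le\liminf_{\Gamma\to0}\frac{N(\varepsilon)}{\log_2(1/\Gamma)}\le\limsup_{\Gamma\to0}\frac{N(\varepsilon)}{\log_2(1/\Gamma)}\le\frac{\ln\varepsilon}{\ln\rho}+1.\tag{7.2}$$

Proof: Let $T$ be the tridiagonal $m\times m$ matrix with diagonal entries $L/2$ and adjacent entries $-cL/2$. Its spectrum lies in $[3\mu/2,L-3\mu/2]$. Put $\tau=\mu/(2\sqrt J)$, and let $\lambda_*$ be as in the proof of Lemma 4.3. For $z,w\in\mathbb R$ and $y_1,\dots,y_J\in\mathbb R^m$ define

$$f=\frac{\lambda_*}2z^2+\frac{3\mu}4w^2-\sqrt\mu\,w+\sum_{j=1}^J\Big(\frac12y_j^TTy_j-\tau(w-\theta_j)y_{j,1}\Big).$$

The thresholds $0=\theta_1\le\theta_2\le\cdots$ are chosen below. The coupling between $w$ and the $y_j$ has norm $\mu/2$, so the spectrum of the Hessian lies in $[\mu,L]$.

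Start from $z^0=\sqrt{2/\lambda_*}$, $w=0$, $y_j=0$, with the bounds $z\ge-2z^0$, $w\ge-1$, $y_j\ge0$. By (4.5), $E_0\le3/2$. By (4.4) with $t=\alpha/2$, every iterate satisfies

$$\widetilde\varphi^T\varphi\le4E_0/\alpha\le6/\alpha.\tag{7.3}$$

We choose the thresholds inductively so that, after $(j-1)(m+1)$ steps, the following holds whatever the later thresholds $\theta_i\ge\theta_j$ are:

- $w=\theta_j$, the vectors $y_1,\dots,y_{j-1}$ are positive, and the other $y_i$ vanish;
- the derivatives with respect to $y_1,\dots,y_{j-1}$ are nonpositive;
- $\partial f/\partial w\le-\sqrt\mu\,(1-\frac32\alpha\mu)^{j-1}$.

This is true for $j=1$. Suppose it holds for some $j\le J$. Then $\beta=0$, so an expansion step follows. Observation (M) applies to $(w,y_1,\dots,y_{j-1})$. The diagonal entry of $I-\alpha A'$ belonging to $w$ is $1-\frac32\alpha\mu$, which gives the next bound on $\partial f/\partial w$. Define $\theta_{j+1}$ as the new value of $w$. Then

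$$\theta_{j+1}-\theta_j\ge\alpha\sqrt\mu\,(1-\tfrac32\alpha\mu)^{j-1}.$$

Now $\beta$ has the single nonzero entry $-\tau(\theta_{j+1}-\theta_j)$, at $y_{j,1}$. A proportioning step minimizes exactly in this coordinate and increases no other partial derivative. It moves the nonzero entry of $\beta$ to the next coordinate of $y_j$ and multiplies it by $c$. The same happens along the whole of $y_j$. At each of these $m$ points, (7.1) and $c<1/2$ give

$$\|\beta\|\ge c^{m-1}\tau(\theta_{j+1}-\theta_j)>\Gamma\sqrt{6/\alpha}.$$

By (7.3), the test (3.1) fails each time. So all $m$ proportioning steps are taken, and the induction is complete.

After $J(m+1)$ steps, $z$ has been changed only by $J$ expansion steps. Its contribution to the error is $\rho^J\ge\frac23\rho^JE_0$.

For the left inequality in (7.2), take the largest $J$ with $\frac23\rho^J>\varepsilon$ and then the largest $m$ allowed by (7.1). If $J=0$ there is nothing to prove. The right inequality follows from (6.1), since $\eta_F\to\rho$ and $M_P/\log_2(1/\Gamma)\to1$ as $\Gamma\to0$. $\square$

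Since $\log_2(1/c)=1+O(1/\kappa)$, the ratio of the outer terms in (7.2) tends to one as $\kappa\to\infty$ and $\varepsilon\to0$. In this regime Theorem 6.3 has the correct leading constant.

The value of $|\ln\rho|$ at $\alpha=2/(L+\mu)$ is asymptotically twice its value at $\alpha=1/L$. So for large $\kappa$, small $\varepsilon$, and $\Gamma$ sufficiently small in terms of both, superrelaxation nearly halves the worst-case number of iterations. For fixed $\Gamma$ the situation is different.

**Theorem 7.2.** *Let $\kappa\ge8$, $1<a<2$, $\Gamma>0$, and $G=\ln(1+\Gamma^2/54)$. Then for all $k\ge0$,*

$$W_k\ge\frac4\kappa\exp\Big(-\frac{16+52/G}{\sqrt\kappa}\Big)\,(a-1)^{16k/(G\sqrt\kappa)}.\tag{7.4}$$

Proof: The example is a chain in which each proportioning step advances by one link and also excites an eigenvector belonging to $L$. This component must be damped before the chain can advance much further.

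*The problem.* Scale $f$ so that $L=1$, $\alpha=a$, and $\mu\le1/8$. Put $K=k+2$, $S=\sqrt{1/3}$, and $C=\sqrt{2/3}$. The variables are $y_{j+1}\ge0$, $p_j\ge0$, and $q_j\ge-1$ for $0\le j<K$. All start at zero, and $y_0=1$ is a constant. Introduce the orthogonal change of variables

$$s_j=Sp_j+Cq_j,\qquad d_j=Cp_j-Sq_j,$$

and let

$$f=\sum_{j=0}^{K-1}\Big(\frac\mu2(y_{j+1}^2+s_j^2)+\frac{(y_{j+1}-y_j)^2+(s_j-y_j)^2}{16}+\frac{d_j^2}2\Big).$$

Up to an additive constant, this has the form (1.1). The $d_j$ have the eigenvalue 1, and the remaining eigenvalues lie in $[\mu,\mu+3/4]$. Also $f\ge0$ and $f(x^0)=1/8$. Apart from the last variable $y_K$, the diagonal entries of the Hessian satisfy

$$A_{yy}=\mu+\tfrac38\le\tfrac12,\qquad A_{ss}=\mu+\tfrac18,\qquad A_{qq}\le\tfrac12,\qquad A_{yy}\le A_{pp}\le\tfrac34.$$

Within each pair $(p_j,q_j)$ we have $A_{pq}<0$.

We claim that an iterate preceded by exactly $J\le k$ proportioning steps has these properties.

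(I) We have $y_j>0$ for $j\le J$, $p_j>0$ for $j<J$, and $q_j\ge0$ for all $j$. The variable $p_J$ and all variables with index greater than $J$ vanish.

(II) The derivatives with respect to $\xi=(y_1,\dots,y_J,s_0,\dots,s_{J-1},q_J)$ are nonpositive.

Both hold at $x^0$. We check that each kind of step preserves them.

*Proportioning steps.* The vector $\beta$ has two nonzero entries. They are $g_y=-y_J/8$ at $y_{J+1}$ and $g_p=-Sy_J/8+A_{pq}q_J\le-Sy_J/8$ at $p_J$. Thus $\|\beta\|^2\le4g_p^2$. These two variables are not coupled, so the steplength $t$ satisfies

$$\tfrac38\le A_{yy}\le1/t\le A_{pp}\le\tfrac34.\tag{7.5}$$

After the step, the derivative with respect to $y_{J+1}$ is $g_y(1-tA_{yy})\le0$. Let $g_q\le0$ be the old derivative with respect to $q_J$. The old derivative with respect to $s_J$ is $Sg_p+Cg_q\le Sg_p$, so the new one is at most $Sg_p(1-tA_{ss})\le0$. The new derivative with respect to $q_{J+1}$ is $-Cy_{J+1}/8$. The derivatives with respect to $y_1,\dots,y_J,s_0,\dots,s_{J-1}$ do not increase. So (I) and (II) hold with $J+1$.

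Before the step, $d_J=\partial f/\partial d_J=Cg_p-Sg_q\ge-C|g_p|$. After the step, therefore,

$$d_J\ge C(t-1)|g_p|\ge C|g_p|/3>0,\qquad d_J^2\ge\|\beta\|^2/54.\tag{7.6}$$

*Expansion steps.* We show that $x-a\varphi$ satisfies (I) and (II) at every iterate $x$. It is then feasible, so $\widetilde\varphi=\varphi$. Observation (M) applies to $\xi$, and each $d_j$ with $j<J$ is multiplied by $1-a\in(-1,0)$. It remains to check the signs of $p_j$ and $q_j$ for $j<J$.

Let $p^\circ,q^\circ,d^\circ$ be the values just after the release of $p_j$, and let $t$ be the steplength used then. At that moment $\partial f/\partial p_j=(A_{pp}-1/t)p^\circ\le3p^\circ/8$ by (7.5). Later proportioning steps change neither this pair nor its derivatives. Hence the first subsequent expansion leaves $p_j\ge p^\circ/4>0$.

From the release onward, $s_j$ never decreases and $d_j$ stays in $[(1-a)d^\circ,d^\circ]$. The left endpoint is attained after the first expansion. So $p_j=Ss_j+Cd_j$ stays at least $p^\circ/4$, and $q_j=Cs_j-Sd_j$ stays at least $q^\circ\ge0$. This proves the claim.

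*The number of proportioning steps.* Put $P=\sum_{j<J}d_j^2$. Then $P\le\|\varphi\|^2$ and $P\le2f\le1/4$. An expansion step multiplies $P$ by $(a-1)^2$. A proportioning step requires $\|\beta\|^2>\Gamma^2P$, so by (7.6) it multiplies $P$ by at least $e^G$. The first proportioning step has $\|\beta\|^2\ge1/48$ and gives $P\ge1/2592$.

If $J\ge1$ of the first $k$ steps are proportioning steps, it follows that $e^{G(J-1)}(a-1)^{2k}\le648$. Thus, also for $J=0$,

$$J+1\le2+\frac{\ln648+2k\ln(1/(a-1))}G.\tag{7.7}$$

*The remaining error.* The unconstrained minimizer satisfies $\widehat d_j=0$, $\widehat s_j=\widehat y_j/(1+8\mu)$, and

$$\widehat y_{K-1}=(1+8\mu)\widehat y_K,\qquad\widehat y_{j-1}+\widehat y_{j+1}=(2+\nu)\widehat y_j\quad(1\le j<K),$$

where $\nu=8\mu+8\mu/(1+8\mu)\le16\mu$. The number $\Theta=e^{4\sqrt\mu}$ satisfies $\Theta\ge1+8\mu$ and $\Theta+\Theta^{-1}\ge2+16\mu$. Backward induction gives $1\le\widehat y_{j-1}/\widehat y_j\le\Theta$, and so $\widehat y_j\ge\Theta^{-j}$. In particular, this minimizer is feasible.

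Since $y_{J+1}=0$ at $x^k$, we get $E_k\ge\frac\mu2\Theta^{-2(J+1)}$. As $E_0\le1/8$,

$$E_k/E_0\ge\frac4\kappa\,e^{-8(J+1)/\sqrt\kappa}.$$

Inserting (7.7) and $8\ln648<52$ proves (7.4). $\square$

For fixed $\kappa\ge8$, $a\in(1,2)$, and sufficiently small $\varepsilon$, Theorems 6.3 and 7.2 together give $N(\varepsilon)=\Theta(\log\Gamma)$ as $\Gamma\to\infty$.

At $\alpha=2/(L+\mu)$ we have $a-1=(\kappa-1)/(\kappa+1)$. For fixed $\Gamma$, large $\kappa$, and $\varepsilon\le\kappa^{-2}$, inequality (7.4) then gives

$$N(\varepsilon)=\Omega\big(\kappa^{3/2}\log(1/\varepsilon)\big).$$

So the $\kappa\log\kappa$ bound of Corollary 6.4 cannot hold with any fixed $\Gamma$.

## 8 Comments and conclusions

Theorem 5.1 gives the optimal constant in the one-step inequality of [6] for all admissible parameters when $\kappa\ge4$. For fixed $a<2$ and fixed $\Gamma$, the gain in the iteration bound is a constant factor, and (4.7) shows that the order in $\kappa$ cannot be improved. Theorem 6.3 changes the order of the dependence on $\Gamma$. With a suitable $\Gamma$, it also changes the order in $\kappa$ at the classical steplength $2/(L+\mu)$.

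The worst-case effect of superrelaxation depends on the proportioning test. With a sufficiently small $\Gamma$, the steplength $2/(L+\mu)$ is asymptotically twice as efficient as $1/L$. With a fixed $\Gamma$, at high accuracy, it is less efficient by a factor of order at least $\sqrt\kappa$.

We have not determined the exact asymptotic rate of $W_k$ for general parameters. In particular, for $\Gamma=1$ and $\alpha=2/(L+\mu)$, a gap remains between $\kappa^{3/2}$ and $\kappa^2$ iterations per digit. All results concern Algorithm 3.1. Implementations that insert a feasible half-step, or that use $\|\varphi\|^2$ in (3.1), as in [9, 10], need a separate analysis.
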